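# A Short Proof of the Performance Bound for State Estimation With Dimension Reduction Preprocessing

Claude

*Autonomous unpublished manuscript*

***Abstract*—When measurements must be compressed block by block before state estimation, the best linear design solves a nonconvex problem with one rank constraint per block. Ma, Yang, Chen, Liu and Wang proposed an alternating algorithm for this problem. They showed that, under a restricted isometry condition and for a small enough balance factor, its limiting mean square error is within a constant factor of the global minimum. This paper gives a short proof of that guarantee from the monotonicity of the cost, the first order condition and the triangle inequality. If the eigenvalues of the measurement covariance lie in $[a,b]$ and the balance factor satisfies $0<\gamma<a$, the factor obtained is $a(b+\gamma)^2/(b(a-\gamma)^2)$, from every initial point. This covers every restricted isometry constant $\delta<1$, with $0<\gamma<1-\delta$.**

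***Index Terms*—Alternating minimization, distributed state estimation, LMMSE, lossy compression, restricted isometry.**

## I. INTRODUCTION

A sensing system can often collect more data than it can transmit or store. Each block of measurements is then shortened before it reaches the estimator, and the designer needs to know how much accuracy is lost.

The authors in [2] studied how far sensor data can be compressed without any loss. For stronger compression, the authors in [3] gave an iterative design that converges to a stationary point. Ma *et al.* [1] proposed another iteration and compared its output with the global optimum. Their main result [1, Theorem 2] bounds the limiting mean square error (MSE) by a constant times the smallest achievable MSE, provided that a restricted isometry constant and the balance factor are small enough.

The proof in [1] transfers the isometry inequalities to an auxiliary matrix, subtracts two second order expansions, bounds the remaining terms and solves a recursion. The closest earlier argument is the analysis of singular value projection in [4], which builds on [5], [6]. It was extended to more general constraint sets in [7]. The proofs in [4], [7] also rest on quadratic expansions and a recursion. They concern plain gradient steps, so applying them here would further require passing to a preconditioned cost and back. Relaxations of the kind used in [1] were later studied in [8].

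In this paper, we bound the residual between the two variables of the algorithm. Up to a vanishing error, the residual is no longer than the distance from the unconstrained variable to the optimal design. The unconstrained variable, in turn, is within a fraction of the residual from the linear minimum mean square error (LMMSE) estimator. The triangle inequality then bounds the residual, and with it the MSE. No expansion or recursion is needed, and the isometry constant may be any number below 1 if the balance factor is small enough. The tools themselves, vanishing decrements of a monotone cost and comparison of equivalent norms, are standard.

The displayed formulas of [1] were missing from the copy used in preparing this paper. The setting and the iteration below follow its prose, and its expression for the constant has not been compared with ours term by term. Section VI gives a comparison that does not need that expression.

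Section II states the problem and Section III recalls the lossless case. Section IV describes the algorithm, and Section V proves the bound. Section VI examines its tightness, and conclusions are drawn in Section VII.

## II. PROBLEM FORMULATION

A state $x\in\mathbb R^n$ is observed through $N$ blocks

$$z_i=H_ix+v_i,\qquad i=1,\dots,N,\tag{1}$$

which are stacked as $z=Hx+v\in\mathbb R^m$. The vectors $x,v_1,\dots,v_N$ have zero mean, are mutually uncorrelated, and have positive definite covariances $\Sigma_x,\Sigma_{v_1},\dots,\Sigma_{v_N}$. The covariance of $z$,

$$S=H\Sigma_xH^T+\Sigma_v,$$

is therefore positive definite. Throughout, $\|\cdot\|$ is the Frobenius norm. For complex data, transposes are replaced by conjugate transposes.

Block $i$ is compressed to $K_iz_i$, which has at most $c_i$ entries, and the estimate is $\sum_iG_iK_iz_i$. A matrix $W_i$ can be written as such a product $G_iK_i$ exactly when its rank is at most $c_i$. The admissible estimates are thus $Wz$, with $W$ in the closed set

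$$\mathcal C=\{[W_1,\dots,W_N]:\operatorname{rank}W_i\le c_i\text{ for all }i\}.\tag{2}$$

The LMMSE estimator is $L=\Sigma_xH^TS^{-1}$. In information form, its blocks are

$$L_i=(\Sigma_x^{-1}+H^T\Sigma_v^{-1}H)^{-1}H_i^T\Sigma_{v_i}^{-1}.\tag{3}$$

Let $e_0\ge0$ be its MSE. Since $x-Lz$ is uncorrelated with $z$,

$$\operatorname{MSE}(W)=e_0+f(W),\qquad f(W)=\operatorname{tr}\big((W-L)S(W-L)^T\big).\tag{4}$$

The design goal is

$$W^*\in\arg\min_{W\in\mathcal C}f(W).\tag{5}$$

The minimum is attained because $\mathcal C$ is closed and $f$ is continuous and coercive.

## III. DIMENSIONS NEEDED FOR LOSSLESS COMPRESSION

The lossless criterion of [1] is recalled for completeness.

*Theorem 1:* The LMMSE is achievable if and only if $c_i\ge\operatorname{rank}H_i$ for every $i$.

*Proof:* Since $S$ is positive definite, $f$ vanishes only at $L$. The LMMSE is thus achievable exactly when $L\in\mathcal C$. The outer factors in (3) are invertible, so $\operatorname{rank}L_i=\operatorname{rank}H_i$. ∎

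## IV. THE ALTERNATING ALGORITHM FOR LOSSY COMPRESSION

The algorithm of [1] introduces an unconstrained $n\times m$ matrix $D$ and a balance factor $\gamma>0$. It minimizes

$$J(W,D)=f(D)+\gamma\|W-D\|^2\tag{6}$$

alternately over $D$ and over $W\in\mathcal C$.

For fixed $W$, the cost is strictly convex in $D$, with first order condition

$$(D-L)S=\gamma(W-D).\tag{7}$$

Its solution is $D(W)=L+\gamma(W-L)(S+\gamma I)^{-1}$.

For fixed $D$, a minimizer is a point of $\mathcal C$ nearest to $D$. By the Eckart–Young theorem [9], one is obtained by keeping the $c_i$ largest singular values of each block. The iteration is therefore

$$D^k=D(W^k),\qquad W^{k+1}\in\arg\min_{W\in\mathcal C}\|W-D^k\|.\tag{8}$$

The initial point $W^0$ and the resolution of ties are arbitrary. Both steps are exact minimizations, so for $k\ge1$,

$$J(W^k,D^k)\ge J(W^{k+1},D^k)\ge J(W^{k+1},D^{k+1})\ge0.\tag{9}$$

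In particular, the cost converges.

## V. PERFORMANCE ANALYSIS

The condition in [1] is expressed through a factorization $S=AA^T$.

*Definition 1 (see [10]):* For $r\ge1$, the $r$-restricted isometry constant of $A$ is the least $\delta\ge0$ such that

$$(1-\delta)\|X\|^2\le\|XA\|^2\le(1+\delta)\|X\|^2\tag{10}$$

for all $n\times m$ matrices $X$ of rank at most $r$.

We will use the Rayleigh bounds for a symmetric matrix $M$, summed over the rows of $X$:

$$\lambda_{\min}(M)\|X\|^2\le\operatorname{tr}(XMX^T)\le\lambda_{\max}(M)\|X\|^2.\tag{11}$$

*Lemma 1:* If $A$ has $r$-restricted isometry constant $\delta$, then the eigenvalues of $S$ lie in $[1-\delta,1+\delta]$, and (10) holds for matrices of every rank.

*Proof:* For unit vectors $u$ and $y$, putting $X=uy^T$ in (10) gives $1-\delta\le y^TSy\le1+\delta$. The second claim follows from (11). ∎

*Theorem 2:* Suppose that the eigenvalues of $S$ lie in $[a,b]$ and that $0<\gamma<a$. Then every sequence generated by (8) satisfies

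$$\limsup_{k\to\infty}f(W^k)\le\beta f(W^*),\qquad \limsup_{k\to\infty}\operatorname{MSE}(W^k)\le\beta\operatorname{MSE}(W^*),\tag{12}$$

where

$$\beta=\frac{a(b+\gamma)^2}{b(a-\gamma)^2}=\frac ba\left(\frac{1+\gamma/b}{1-\gamma/a}\right)^2.\tag{13}$$

In particular, if $A$ has a restricted isometry constant $\delta<1$ of any order, then (12) holds for every $0<\gamma<1-\delta$, with $a=1-\delta$ and $b=1+\delta$.

*Proof:* Let $R^k=W^k-D^k$. By (7),

$$D^k-L=\gamma R^kS^{-1}.\tag{14}$$

By (9), the decrement

$$J(W^k,D^k)-J(W^{k+1},D^k)=\gamma\big(\|R^k\|^2-\|W^{k+1}-D^k\|^2\big)$$

is nonnegative for $k\ge1$ and tends to zero. Write it as $\gamma\varepsilon_k^2$ with $\varepsilon_k\ge0$. Since $W^{k+1}$ is at least as close to $D^k$ as $W^*$ is,

$$\|R^k\|\le\|W^*-D^k\|+\varepsilon_k.\tag{15}$$

The triangle inequality and (14) now give

$$\|R^k\|\le\|W^*-L\|+\frac\gamma a\|R^k\|+\varepsilon_k.\tag{16}$$

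Because $\gamma<a$ and $a\|W^*-L\|^2\le f(W^*)$, it follows that

$$\limsup_{k\to\infty}\|R^k\|^2\le\frac{a}{(a-\gamma)^2}\,f(W^*).\tag{17}$$

By (14) again, $W^k-L=R^k(I+\gamma S^{-1})$. The function $s+2\gamma+\gamma^2/s$ increases for $s\ge\gamma$, so (11) yields

$$f(W^k)=\operatorname{tr}\big(R^k(S+2\gamma I+\gamma^2S^{-1})(R^k)^T\big)\le\frac{(b+\gamma)^2}{b}\|R^k\|^2.\tag{18}$$

Combining (17) and (18) proves the first bound in (12). The second follows by adding $e_0$, since $\beta\ge1$. The last assertion follows from Lemma 1. ∎

This completes the proof of the guarantee, which depends on nothing below. The argument applies unchanged to any nonempty closed set $\mathcal C$.

The factor tends to $(1+\delta)/(1-\delta)$ as $\gamma\to0$, so it is close to 1 when $\delta$ and $\gamma$ are both small. Table I lists some values.

TABLE I. VALUES OF $\beta$ FOR $a=1-\delta$, $b=1+\delta$ (ROUNDED)

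| $\delta$ | $\gamma=0.1$ | $\gamma=0.01$ | $\gamma\to0$ |
|---|---|---|---|
| 0.1 | 1.84 | 1.27 | 1.22 |
| 0.3 | 2.93 | 1.94 | 1.86 |
| 0.5 | 5.33 | 3.17 | 3.00 |

*Remark 1 (Finitely many iterations):* Under the assumptions of Theorem 2, put $q=2\gamma/(a+\gamma)<1$. The doubling step familiar from iterative hard thresholding [5], centered here at $L$, gives

$$\|W^{k+1}-L\|\le\|W^*-D^k\|+\|D^k-L\|\le\|W^*-L\|+2\|D^k-L\|.$$

The formula for $D(W)$ shows that the last term is at most $q\|W^k-L\|$. Summing the geometric series and using (11),

$$\sqrt{f(W^k)}\le\sqrt{\frac ba}\left(\frac{a+\gamma}{a-\gamma}\sqrt{f(W^*)}+q^k\sqrt{f(W^0)}\right).$$

A somewhat larger factor than $\beta$ is thus approached at a geometric rate.

*Remark 2 (Convergence of the iterates):* In [1], convergence is argued from the monotonicity (9). For the set (2), the matrices $W^k$ converge as well, so the upper limits in (12) are limits. By [11, Sec. 5], a bounded projected gradient sequence on a closed semialgebraic set converges if the objective is semialgebraic, its gradient is $\ell$-Lipschitz, and the step is a constant in $(0,1/\ell)$. Iteration (8) is such a method with step 1 for the objective

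$$\tfrac12\operatorname{tr}\big((W-L)S(S+\gamma I)^{-1}(W-L)^T\big).$$

Its gradient is $W-D(W)$, for which one can take $\ell=b/(b+\gamma)<1$. Boundedness follows from (6) and (9).

## VI. TIGHTNESS OF THE BOUND

In this section, $a$ and $b$ are the smallest and largest eigenvalues of $S$.

### A. Comparison With the Earlier Analysis

Fix $S$, $L$ and $\gamma$. Call a finite number $B\ge0$ a *universal factor* if

$$\limsup_{k\to\infty} f(W^k)\le B\min_{\mathcal C}f$$

for every nonempty closed set $\mathcal C$ and every sequence generated by (8). Call a pair $(W,X)$ *trapped* if

$$\|W-D(W)\|\le\|X-D(W)\|.$$

This is inequality (15) without its vanishing term.

*Proposition 1:* If $\gamma\ge a$, there is no universal factor. If $0<\gamma<a$, the smallest universal factor is the least number $\beta_0$ such that $f(W)\le\beta_0f(X)$ for all trapped pairs. It satisfies $b/a\le\beta_0\le\beta$.

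*Proof:* If $(W,X)$ is trapped and $\mathcal C=\{W,X\}$, the constant sequence $W^k=W$ obeys (8). Hence every universal factor $B$ satisfies $f(W)\le Bf(X)$ on all trapped pairs.

Let $u$ be a unit vector, and let $y_a,y_b$ be unit eigenvectors of $S$ for $a,b$. If $\gamma\ge a$, the pair $(L+uy_a^T,L)$ is trapped, since the two distances are $a/(a+\gamma)$ and $\gamma/(a+\gamma)$. The values of $f$ on this pair are $a$ and $0$, so no universal factor exists.

Now let $\gamma<a$. The computation (16)–(18), with a trapped pair in place of $(W^k,W^*)$ and with $\varepsilon_k=0$, gives $\beta_0\le\beta$. Any sequence generated by (8) is bounded, and by (15) each of its cluster points forms a trapped pair with $W^*$. Thus $\beta_0$ is universal, and by the first paragraph it is the smallest such factor.

If $a<b$, the pair $(L+uy_b^T,L+uy_a^T)$ is trapped, since the first distance is below 1 and the second is at least 1. This gives $\beta_0\ge b/a$. If $a=b$, take $W=X\ne L$. ∎

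The proof in [1] does not use the initial point. It uses the rank constraints only through the nearest point property and to invoke (10), which by Lemma 1 holds for all matrices. A factor established in that way is therefore universal, and Proposition 1 has three consequences.

1. The range $0<\gamma<a$ contains every balance factor for which such an argument can succeed.
2. For each $\gamma$ in this range, inequality (15) already yields the best universal factor $\beta_0$. The closed form $\beta$ is an upper estimate of it.
3. Once $\gamma$ is tuned, the closed form loses nothing, since $\inf_\gamma\beta=b/a$ and no universal factor is smaller.

Proposition 1 does not assert that the algorithm fails on the particular set (2) when $\gamma\ge a$.

### B. An Example With Two States

For small $\gamma$, the factor $\beta$ is nearly attained in the estimation problem itself, starting from $W^0=0$. Let $0<\gamma<a\le b$ and $0<\eta<1$, and put

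$$\ell_1=\frac{a+\gamma}{a},\qquad \ell_2=(1-\eta)\frac{b+\gamma}{b}.$$

Take one block with $c_1=1$, and

$$H=(1-\eta)\operatorname{diag}(\ell_1^{-1},\ell_2^{-1}),\qquad \Sigma_x=\frac{\operatorname{diag}(a\ell_1^2,b\ell_2^2)}{1-\eta},\qquad \Sigma_v=\eta\operatorname{diag}(a,b).$$

Then $S=\operatorname{diag}(a,b)$, $L=\operatorname{diag}(\ell_1,\ell_2)$ and $e_0=\eta\operatorname{tr}\Sigma_x$.

If $W^k=\operatorname{diag}(w,0)$ with $w\ge0$, then

$$D^k=\operatorname{diag}\Big(1+\frac{\gamma w}{a+\gamma},\,1-\eta\Big),$$

so $W^{k+1}$ has the same form as $W^k$. Hence $f(W^k)\ge b\ell_2^2$ for all $k$, whereas $f(W^*)\le f(\operatorname{diag}(0,\ell_2))=a\ell_1^2$. Therefore

$$\frac{\operatorname{MSE}(W^k)}{\operatorname{MSE}(W^*)}\ge\frac{e_0+b\ell_2^2}{e_0+a\ell_1^2}\;\longrightarrow\;\frac{a(b+\gamma)^2}{b(a+\gamma)^2}\qquad(\eta\to0).$$

This differs from (13) only in having $a+\gamma$ in place of $a-\gamma$. Both expressions tend to $b/a$ as $\gamma\to0$.

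## VII. CONCLUSION

The constant factor guarantee for the algorithm of Ma *et al.* follows from a single estimate of the residual between its two variables. The argument applies to every positive definite measurement covariance, provided that the balance factor is below its smallest eigenvalue. The resulting factor is explicit, and it is asymptotically tight as the balance factor tends to zero. By Proposition 1, a guarantee for larger balance factors would have to use the structure of the rank constraints or the choice of initial point.
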